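# Does Robust PCA Find the Errors? Sharp Thresholds for Rank and Support Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

Convex robust principal component analysis separates a matrix $D=A_0+E_0$ into a low-rank part and a sparse part. In computation, the equality constraint is commonly replaced by a quadratic penalty. This paper asks when the penalized program, as it approaches the constrained one, returns exactly the rank of $A_0$ and exactly the set of corrupted entries. For $m\times m$ matrices with random singular vectors and a fraction $\rho$ of random-sign errors, we determine the threshold, including its constant. With the usual weight $m^{-1/2}$, the critical error fraction is $1/4$ and the critical rank is $r^\star=(1-\rho)^2m/(4(1+2\rho)\log m)$. At rank $\gamma r^\star$ with $1<\gamma<2$, the constrained program is still exact, but the penalized program reports $m^{2-2/\gamma+o(1)}$ false errors, however closely it approximates the constraint. We also find the threshold for the best possible weight. It is a single explicit curve, extending from dense errors to ranks proportional to the dimension.

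## 1 Introduction

In many uses of robust principal component analysis, the structure of the answer matters as much as its numerical accuracy. The rank counts latent factors, and the support of the error marks occluded pixels or faulty sensors. Wright, Peng, Ma, Ganesh and Rao [1] proposed to recover both components of $D=A_0+E_0\in\mathbb R^{m\times m}$ from

$$\min\ \|A\|_*+\lambda\|E\|_1\quad\text{subj}\quad A+E=D. \tag{1}$$

Their algorithm solves the penalized version

$$\min\ \mu\|A\|_*+\lambda\mu\|E\|_1+\tfrac12\|D-A-E\|_F^2 \tag{2}$$

with $\mu$ very small. The same program is a standard estimator for noisy data [6, 7].

Table 1 of [1] contains an unexplained detail. In all eight experiments the computed rank is exactly right, and in all eight the computed error has too many nonzero entries: 506 instead of 500, for example, or 64,241 instead of 64,000. One might expect a smaller $\mu$ to remove the excess. We show that such an excess is a property of (2) itself, with a phase transition of its own:

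> For $\lambda=m^{-1/2}$ and a fixed error fraction $\rho<1/4$, program (2) with small $\mu$ finds the exact rank and support up to rank $\frac{(1-\rho)^2}{4(1+2\rho)}\frac{m}{\log m}$, and no further. Just beyond this rank it reports false errors, although (1) remains exact.

The guarantee in [1] also stops at rank of order $m/\log m$, and its authors suspected that the logarithm could be removed. For identification of the structure by (2), it cannot be removed by any tuning:

> At rank $\alpha m$ and error fraction $\rho$, the boundary for the best weight, even one chosen with knowledge of $A_0$ and $E_0$, is
> $$4\rho\,\alpha(6-3\alpha+\alpha^2)\log m=(1-\rho)^2(1-\alpha)^3 .$$

**Organization of this paper.** Section 2 states the results and relates them to earlier work. Section 3 proves them. Section 4 returns to the simulations of [1], and Section 5 discusses what remains open.

## 2 Problem Setting and Main Results

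We use the model of [1]. The matrix $A_0=U\Sigma V^*$ has rank $r=\alpha m\ge1$, where $U,V$ are independent uniformly distributed $m\times r$ matrices with orthonormal columns. Independently, $S=\operatorname{sign}(E_0)$ has i.i.d. entries, equal to $\pm1$ with probability $\rho/2$ each and to $0$ otherwise. The nonzero singular values and the error magnitudes are arbitrary.

The parameters $\alpha,\rho>0$ may depend on $m$, but stay bounded away from $1$. "With high probability" (w.h.p.) means with probability tending to one as $m\to\infty$. Each result holds simultaneously for all singular values and magnitudes.

**Problem 2.1** (Identification). *Call $(A,E)$ **structurally exact** if $\operatorname{rank}A=r$ and $\operatorname{sign}E=S$. When does (2) have structurally exact minimizers arbitrarily close to $(A_0,E_0)$?*

**Definition 2.2** (Success and failure). *A weight $\lambda$ **succeeds** if the minimizers of (2) converge to $(A_0,E_0)$ as $\mu\downarrow0$ and are all structurally exact for all sufficiently small $\mu$. It **fails** if some neighborhood of $(A_0,E_0)$ contains no structurally exact minimizer for any $\mu>0$.*

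Two numbers decide the outcome. The first governs the rank, and the second governs false errors.

**Theorem 2.3** (Threshold for a given weight). *Let $\lambda=\kappa/\sqrt m$, where $\kappa\le\log m$ is deterministic and bounded away from zero. Set*

$$R=\frac{4\kappa^2\rho}{(1-\alpha)^3},\qquad F=\frac{4\log m}{(1-\rho)^2}\left(\frac{\alpha}{\kappa^2}+\frac{\rho\,\alpha(2-\alpha)}{(1-\alpha)^2}\right).$$

*If $\limsup\max(R,F)<1$, then $\lambda$ succeeds w.h.p. If $\liminf\max(R,F)>1$, then $\lambda$ fails w.h.p.*

Increasing $\lambda$ suppresses false errors but endangers the rank. Evaluating $F$ at $R=1$ gives the limit of this tradeoff.

**Theorem 2.4** (Threshold for the best weight). *Set*

$$\Psi=\frac{4\rho\,\alpha(6-3\alpha+\alpha^2)\log m}{(1-\rho)^2(1-\alpha)^3}.$$

*If $\limsup\Psi<1$, then a deterministic weight succeeds w.h.p. If $\liminf\Psi>1$, then w.h.p. some neighborhood of $(A_0,E_0)$ contains no structurally exact minimizer of (2) for any $\lambda,\mu>0$.*

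For fixed $\rho\in(0,1)$, the best critical rank is therefore $(1-\rho)^2m/(24\rho\log m)$. For fixed $\alpha\in(0,1)$, the critical error fraction is an explicit multiple of $1/\log m$.

Our last result describes the solution above the threshold.

**Theorem 2.5** (Number of false errors). *Let $\lambda=m^{-1/2}$ and $\limsup\rho<1/4$, and suppose that*

$$\frac r{r^\star}\to\gamma\in(1,2),\qquad r^\star=\frac{(1-\rho)^2}{4(1+2\rho)}\,\frac m{\log m}.$$

*Then w.h.p. $(A_0,E_0)$ is the unique minimizer of (1). Moreover, for all sufficiently small $\mu$, every minimizer $(A,E)$ of (2) has $\operatorname{rank}A=r$, and $E$ has the correct signs on the support of $E_0$ together with $m^{2-2/\gamma+o(1)}$ nonzero entries outside it.*

**Relationship to existing work.** Exact recovery by (1) can be proved with any suitable dual certificate. The structure returned by (2) is governed by one particular certificate, that of least norm. This principle is due to Fuchs [10] for the $\ell^1$-norm and Bach [11] for the nuclear norm. General versions, including enlarged supports, appear in [12, 13], and Lemmas 3.1 and 3.2 adapt them to our setting. Wainwright [14] found the analogous sharp threshold for the Lasso.

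The closest results for matrix decomposition are those of Chandrasekaran et al. [3] and Hsu, Kakade and Zhang [4]. They control the least-squares certificate under deterministic conditions which, in the present model, require $\rho r=O(1)$. Theorem 2.4 reaches $\rho r$ of order $m/\log m$, with a matching converse. Sufficient conditions for exact rank and support in latent-variable graphical models appear in [8, 9].

The analyses in [2, 5] allow a constant error fraction at large rank, but they construct other certificates and so do not decide Problem 2.1. With dense noise, [6] bounds the estimation error. The work [7] gives entrywise bounds and approximate rank $r$, for error fractions $O(1/\log m)$. We know of no earlier sharp threshold or false-error count for (2).

## 3 Analysis of the Penalized Program

We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_\infty$ for the largest absolute entry, and $\circ$ for the entrywise product. A position $e$ is identified with its unit matrix, and a set of positions with the subspace it spans. Let $\Omega$ be the support of $S$ and $\Gamma$ its complement. Let $T=\{UX^*+X'V^*\}$ be the tangent space to the rank-$r$ matrices at $A_0$. Orthogonal projections are denoted by $\mathcal P$. Put

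$$p=1-\rho,\qquad d=2\alpha-\alpha^2,\qquad \mathcal G=(\mathcal P_T\mathcal P_\Gamma\mathcal P_T)^\dagger .$$

The least-squares certificate is

$$Y^\lambda=\lambda S+\mathcal P_\Gamma H^\lambda,\qquad H^\lambda=\mathcal G(UV^*-\lambda S).$$

The analysis rests on one observation. We may write $U=U_0Q$, where $Q$ is Haar distributed on $O(r)$ and independent of $(U_0,V,S)$. Given $\mathcal F=\sigma(U_0,V,\Omega)$, the operator $\mathcal G$ is fixed, so $Y^\lambda$ is *linear* in $Q$ and in the error signs.

### 3.1 Optimality conditions

**Lemma 3.1** (Necessity). *Almost surely the following holds. Suppose that structurally exact minimizers $(A_k,E_k)$, with parameters $(\lambda_k,\mu_k)$, converge to $(A_0,E_0)$. Suppose also that $\Omega\neq\emptyset$ or that $\lambda_k$ is constant. Then some limit point $\lambda>0$ of $(\lambda_k)$ satisfies*

$$\mathcal P_TY^\lambda=UV^*,\qquad\|Y^\lambda\|\le1,\qquad\|Y^\lambda\|_\infty\le\lambda. \tag{3}$$

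*Proof.* The residual $Y_k=(D-A_k-E_k)/\mu_k$ lies in $\partial\|A_k\|_*\cap\lambda_k\partial\|E_k\|_1$. Thus $\|Y_k\|\le1$, and $\lambda_k\le1$ if $\Omega\ne\emptyset$. Along a subsequence, $(Y_k,\lambda_k)\to(Y,\lambda)$. The matrix $Y$ satisfies the three conditions in (3), which force $\lambda>0$, and $\mathcal P_\Omega Y=\lambda S$.

The minors of $\mathcal P_\Gamma\mathcal P_T$ are analytic functions of the two singular subspaces. Hence its rank is almost surely maximal, and so locally constant. By the constant rank theorem, $\mathcal P_\Gamma$ maps a neighborhood of $A_0$ in the rank-$r$ manifold onto a submanifold with tangent space $\mathcal P_\Gamma T$. The bounded sequence $\mathcal P_\Gamma Y_k=\mathcal P_\Gamma(A_0-A_k)/\mu_k$ therefore has its limit in $\mathcal P_\Gamma T$. Writing $\mathcal P_\Gamma Y=\mathcal P_\Gamma H$ with $H\in T$, and solving $\mathcal P_TY=UV^*$, gives $Y=Y^\lambda$. ∎

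Let $\operatorname{clip}$ denote entrywise projection onto $[-\lambda,\lambda]$, and let $\operatorname{soft}(H)=H-\operatorname{clip}(H)$.

**Lemma 3.2** (Sufficiency). *Let $H\in T$, $Y=\lambda S+\mathcal P_\Gamma\operatorname{clip}(H)$ and $\Lambda=\{e\in\Gamma:|H_e|\ge\lambda\}$. Suppose that $\mathcal P_TY=UV^*$, that $\|\mathcal P_{T^\perp}Y\|<1$, and that no nonzero element of $T$ is supported on $\Omega\cup\Lambda$.*

*Then $(A_0,E_0)$ is the unique minimizer of (1), and the minimizers $(A_\mu,E_\mu)$ of (2) converge to it. For small $\mu$, we have $\operatorname{rank}A_\mu=r$, the signs of $E_\mu$ on $\Omega$ are correct, and*

$$\{e\in\Gamma:|H_e|>\lambda\}\subseteq\operatorname{supp}(E_\mu)\setminus\Omega\subseteq\Lambda.$$

*Proof.* The matrix $Y$ certifies optimality in (1). By complementary slackness, any minimizer has $A\in T$ and $E$ supported on $\Omega\cup\Lambda$, so it equals $(A_0,E_0)$. Comparing objective values with $(A_0,E_0)$ shows that $(A_\mu,E_\mu)$ is bounded and that its limit points minimize (1). This proves convergence.

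Up to a constant, the objective of (2) is a sum of three nonnegative terms:

$$\mu\big(\|A\|_*-\langle Y,A\rangle\big)+\mu\big(\lambda\|E\|_1-\langle Y,E\rangle\big)+\tfrac12\|D-A-E-\mu Y\|_F^2 .$$

At $A=A_0-\mu H$ and $E=E_0+\mu(H-Y)$, the last two vanish for small $\mu$. The first is $o(\mu^2)$, since the derivative of the nuclear norm along $H\in T$ is $\langle UV^*,H\rangle$. Hence $Y_\mu=(D-A_\mu-E_\mu)/\mu\to Y$.

Eventually, then, $\sigma_{r+1}(Y_\mu)<1$ and $|Y_\mu|<\lambda$ on $\Gamma\setminus\Lambda$. So $\operatorname{rank}A_\mu\le r$ and $E_\mu$ vanishes on $\Gamma\setminus\Lambda$. Convergence gives equality of the rank and the signs on $\Omega$.

Finally, $K_\mu=(A_0-A_\mu)/\mu$ satisfies $\|\mathcal P_{T^\perp}K_\mu\|_F=o(\|K_\mu\|_F)$, and $K_\mu=Y_\mu\to H$ on $\Gamma\setminus\Lambda$. Restriction to this set is injective on $T$, so $K_\mu\to H$. On $\Gamma$ we conclude that $E_\mu/\mu=K_\mu-Y_\mu\to\operatorname{soft}(H)$. ∎

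### 3.2 Inverting the Gram operator

In Sections 3.2–3.4, the weight is as in Theorem 2.3 and we assume one of two regimes:

$$\textbf{(A)}\ \ \alpha\to0;\qquad\qquad\textbf{(B)}\ \ \rho\to0\ \text{ and }\ \liminf\alpha>0 .$$

Estimates hold w.h.p., uniformly over positions. For a centered random $m\times m$ matrix $X$, let $\sigma^2=\max(\|\mathbb EXX^*\|,\|\mathbb EX^*X\|)$, and let $v^2$ be the norm of the covariance matrix of its entries. Besides standard concentration inequalities, we use four tools.

- **(T1)** If $X$ is Gaussian, then $\mathbb E\|X\|\lesssim\sigma+v\log^{3/2}m$ [15].
- **(T2)** Suppose $X$ is a sum of independent centered matrices of norm at most $1$, with $\sigma\le\sqrt m$ and $v\le1$. Then w.h.p. $\|X\|$ is within $m^{1/3}\log m$ of the expected norm of the Gaussian matrix with the same covariance [16].
- **(T3)** For each $\varepsilon>0$ there is $\rho_0>0$ such that the following holds for large $n$. If an $n\times n$ matrix has norm $1$ and entries bounded by $(\log n)^{-2}$, then its principal submatrix on a Bernoulli($\rho$) set, $\rho\le\rho_0$, has expected norm at most $\varepsilon$ ([17]; [18, Theorem 5]).
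- **(T4)** Up to a universal factor, an expected seminorm can only increase when independent centered variables bounded by $1$ are replaced by standard Gaussians. The same holds when $Q$ is replaced by a matrix of i.i.d. $N(0,1/r)$ entries. For centered Gaussians, the expected seminorm is monotone in the covariance.

The statements in (T4) follow from symmetrization and Jensen's inequality. For $Q$, condition the Gaussian matrix on its polar factor.

Put $\zeta=\sqrt r\,\log m/m$ and $\Delta=\mathbf 1_\Omega-\rho\mathbf 1\mathbf 1^*$, and let $\mathcal D$ be the map $X\mapsto\Delta\circ X$. Concentration on the sphere shows that

$$\text{all entries of }\ UU^*-\alpha I,\ \ VV^*-\alpha I,\ \ \mathcal P_T-dI\ \text{ are }O(\zeta), \tag{4}$$

and that $\|UV^*\|_\infty\lesssim\sqrt{\log m/m}$. By (T2), $\|\Delta\|\lesssim\sqrt{\rho m}+m^{1/3}\log m$.

Define $\mathcal K=\mathcal P_T\mathcal D\mathcal P_T$ and $\delta=\|\mathcal K\|$. Let $\mathcal B=\mathcal P_\Omega\mathcal P_{T^\perp}\mathcal P_\Omega$, acting on $\Omega$.

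**Lemma 3.3.** *In regime (A), $\delta=o(1)$, and $\delta\le m^{-1/3}$ if $r\le\log^4m$. In regime (B), $\|\mathcal B-(1-d)\mathcal P_\Omega\|=o(1)$. In both, $T\cap\Omega=\{0\}$ and $\|\mathcal G\|=O(1)$.*

*Proof.* Regime (B) follows from (4) and (T3), applied to a multiple of $\mathcal P_T-dI$.

For (A), let $\mathcal LX=UU^*X$ and $\mathcal RX=XVV^*$. These commute, and $\mathcal P_T=\mathcal L+(I-\mathcal L)\mathcal R$, so

$$\delta\le\|\mathcal L\mathcal D\mathcal L\|+\|\mathcal R\mathcal D\mathcal R\|+2\|\mathcal L\mathcal D\mathcal R\|.$$

The first term equals $\max_j\|U^*\operatorname{diag}(\Delta e_j)U\|$. Concentration on the sphere and a net in $\mathbb R^r$ bound it by $C\sqrt{(r+\log m)/m}$. The second term is handled in the same way.

For the cross term, matrix concentration alone loses a logarithm that we cannot afford. We adapt the extrapolation method of Bourgain and Tzafriri [17, 18]. Let $\mathcal L_s,\mathcal R_s$ be built from independent uniform projections with independent Binomial$(m,s)$ ranks, obtained by keeping each vector of a Haar basis with probability $s$. Put $q=\lceil\log m\rceil$ and

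$$\Pi(s)=\mathbb E\operatorname{tr}(\mathcal L_s\mathcal D\mathcal R_s\mathcal D)^q .$$

This is a polynomial $\sum_k\pi_ks^k$ of degree at most $2q$, with $0\le\Pi\le m^2\le C^q$ on $[0,1]$.

Fix the two projections, and suppose their diagonal entries are at most $\theta$. Then $\mathcal L_s\mathcal D\mathcal R_s=\sum_e\Delta_e(\mathcal L_se)(\mathcal R_se)^*$ has both matrix variances at most $\theta$. Symmetrization and the noncommutative Khintchine inequality bound the conditional expected trace by $m^2(Cq\theta)^q$. Applied to $\mathcal L,\mathcal R$ with (4), this already proves the claim for $r\le\log^4m$.

For $s\le s_0=q^{-2}$, we may take $\theta=4s_0$ outside an event of probability $\exp(-\sqrt m)$. Thus $\Pi(s)\le C^qs_0^{q/2}$ on $[0,s_0]$. By Markov's coefficient inequality, a polynomial of degree $n$ bounded by $1$ on $[0,1]$ has coefficients at most $C^n$. Using both intervals gives

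$$|\pi_k|\le C^q\min\big(1,s_0^{q/2-k}\big),\qquad\text{hence}\qquad\Pi(s)\le C^qs^{q/2}\quad(s_0\le s\le1).$$

Therefore $\|\mathcal L_s\mathcal D\mathcal R_s\|\lesssim s^{1/4}$ w.h.p. For $s=\max(2\alpha,s_0)$, both ranks are at least $r$ w.h.p., and we may couple so that $\mathcal L\preceq\mathcal L_s$ and $\mathcal R\preceq\mathcal R_s$. So $\delta=o(1)$.

In either regime $\|\mathcal P_\Omega\mathcal P_T\|$ is bounded away from $1$, which gives the last assertion. ∎

In particular, $\mathcal P_TY^\lambda=UV^*$. We will also use the identities

$$\mathcal G=(p-\mathcal K)^{-1}\ \text{on }T,\qquad\mathcal P_\Omega\mathcal G=\mathcal B^{-1}\mathcal P_\Omega\mathcal P_T. \tag{5}$$

### 3.3 The spectral norm of the certificate

Write $\mathcal P_{T^\perp}Y^\lambda=W_0+\lambda W_1$, with $W_0,W_1$ independent of $\lambda$.

**Lemma 3.4.** *We have $\|W_0\|=o(1)$ and $\lambda\|W_1\|=(1+o(1))\sqrt R+o(1)$.*

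*Proof.* Let $G$ be a standard Gaussian $m\times m$ matrix. Given $U,V$, the Gaussian model of $\mathcal P_{T^\perp}S$ is $\sqrt\rho\,\mathcal P_{T^\perp}G$. By (T2),

$$\|\mathcal P_{T^\perp}S\|=(2+o(1))\sqrt{\rho(1-\alpha)m}+O(m^{1/3}\log m). \tag{6}$$

We bound the remaining terms in conditional expectation and apply Markov's inequality.

*Regime (B).* By (5),

$$W_1=\mathcal P_{T^\perp}\mathcal B^{-1}S,\qquad W_0=-\mathcal P_{T^\perp}\mathcal B^{-1}\mathcal P_\Omega(UV^*).$$

Given $\mathcal F$, (T1) yields $\mathbb E\|\mathcal P_\Omega G\|\lesssim\omega:=\sqrt{\rho m}+\log^2m$. By (T4) and Lemma 3.3,

$$\mathbb E\|\mathcal B^{-1}S-S/(1-d)\|=o(\omega),\qquad\mathbb E\|W_0\|\lesssim\omega/\sqrt r=o(1).$$

Since $1-d=(1-\alpha)^2$, the claim follows from (6).

*Regime (A).* Since $\mathcal P_\Gamma=pI-\mathcal D$, we have

$$W_1=\mathcal P_{T^\perp}(S+\Delta\circ\mathcal GS),\qquad W_0=-\mathcal P_{T^\perp}\big(\Delta\circ\mathcal G(UV^*)\big).$$

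Given $\mathcal F$, the matrix $X=\Delta\circ(UU^*G)$ has independent columns and $v\le1$. Also $\mathbb EXX^*=(UU^*)\circ(\Delta\Delta^*)$, and $\mathbb EX^*X$ is diagonal with entries $\sum_i\Delta_{ij}^2(UU^*)_{ii}$. Schur's inequality gives $\sigma^2\le\|\Delta\|^2\max_i(UU^*)_{ii}$. Using $\mathcal P_T\preceq\mathcal L+\mathcal R$, (4), (T1) and (T4), we obtain

$$\mathbb E\|\Delta\circ\mathcal P_TG\|\lesssim\omega':=\sqrt\alpha\,\|\Delta\|+\log^2m .$$

By (T4), $\lambda\,\mathbb E\|\Delta\circ\mathcal GS\|\lesssim\lambda\omega'=o(\sqrt R)+o(1)$. Together with (6), this settles $W_1$.

For $W_0$, note that $\|\mathcal G-\mathcal P_T/p\|\lesssim\delta$. By (T4) and Lemma 3.3,

$$\mathbb E\big\|\Delta\circ(\mathcal G-\mathcal P_T/p)(U_0QV^*)\big\|\lesssim\frac{\delta\omega'}{\sqrt r}\lesssim\delta\Big(1+\frac{\log^2m}{\sqrt r}\Big)=o(1).$$

Finally, given $U,V$, tools (T4) and (T1) yield

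$$\mathbb E\|\Delta\circ UV^*\|\lesssim\sqrt{\alpha+\zeta}+\|UV^*\|_\infty\log^{3/2}m=o(1).\qquad∎$$

### 3.4 The entries of the certificate

For $e\in\Gamma$, define the $\mathcal F$-measurable matrices $M_e=U_0^*(\mathcal Ge)V$ and $w_e=\mathcal P_\Omega\mathcal Ge$. Then

$$Y^\lambda_e=a_e-\lambda b_e,\qquad a_e=\langle M_e,Q\rangle,\qquad b_e=\langle w_e,S\rangle .$$

The conditional variance of this entry is $s_e^2=\|M_e\|_F^2/r+\lambda^2\|w_e\|_F^2$.

**Lemma 3.5** (Variances). *Let $\xi=\zeta\log m$. Then $\|M_e\|_F=(1+o(1))\alpha/p+O(\xi)$ and*

$$\frac{s_e}\lambda=(1+o(1))\sqrt{\frac F{4\log m}}+O(m^{-1/5}).$$

*Moreover, $w_e$ is within Frobenius distance $o(\sqrt{\rho\alpha})+O(m^{-1/5})$ of a matrix with entries $O(\zeta)$.*

*Proof.* Let $z=\mathcal P_Te$, and let $z^\circ$ be $z$ with entry $e$ set to zero. By (4), $z_e=d+O(\zeta)$ and $\|z^\circ\|_\infty=O(\zeta)$. Also $\|z^\circ\|_F^2=z_e-z_e^2$.

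Given $U,V$, consider

$$\|\mathcal P_\Omega z^\circ\|_F,\qquad\|\mathcal P_T\mathcal Dz^\circ\|_F,\qquad\|U^*(\mathcal Dz^\circ)V\|_F .$$

Their second moments are $\rho\|z^\circ\|_F^2$, $O(\rho(\alpha+\zeta)^2)$ and $O((\alpha+\zeta)^3)$, respectively. Each is a convex, $O(\zeta)$-Lipschitz function of $\mathbf 1_\Omega$. By Talagrand's inequality, each is within $O(\xi)$ of its $L^2$ norm, simultaneously for all $e$. For $e\in\Gamma$ we have $\mathcal Dz=\mathcal Dz^\circ-\rho z_ee$. Consequently,

$$\|\mathcal P_\Omega z\|_F=\sqrt{\rho d(1-d)}+O(m^{-1/5}),$$

$$\|\mathcal Kz\|_F\lesssim\sqrt\rho\,\alpha+\xi,\qquad\|U^*(\mathcal Kz)V\|_F\lesssim\alpha^{3/2}+\xi .$$

In addition, $\|U^*zV\|_F=\alpha+O(\zeta)$ by (4).

In regime (A), expand

$$\mathcal Gz=\frac zp+\frac{\mathcal G\mathcal Kz}p=\frac zp+\frac{\mathcal Kz}{p^2}+\frac{\mathcal G\mathcal K^2z}{p^2}.$$

The first form gives $\|w_e-\mathcal P_\Omega z/p\|_F\lesssim\sqrt\rho\,\alpha+\xi$. The second gives $\|M_e\|_F=\alpha/p+O(\alpha^{3/2}+\delta\alpha+\xi)$.

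In regime (B), we have $w_e=\mathcal B^{-1}\mathcal P_\Omega z$ and $\mathcal Gz=z+\mathcal P_Tw_e$. Thus $\|w_e\|_F=o(1)$ and $\|M_e\|_F=\alpha+o(1)$.

In both regimes,

$$\Big\|w_e-\frac{\mathcal P_\Omega z}{p(1-d)}\Big\|_F=o(\sqrt{\rho\alpha})+O(m^{-1/5}).$$

Substituting into the formula for $s_e$ finishes the proof. ∎

The next lemma uses the eigenfunction identity behind Meckes's normal approximation [19].

**Lemma 3.6.** *Let $\|M\|_F=1$ and $\varphi(t)=\mathbb E\exp(t\sqrt r\langle M,Q\rangle)$. Then $\log\varphi(t)\le2t^2$. If $r\ge\sqrt m$, then $\log\varphi(t)=t^2/2+o(1)$ uniformly in $M$ and $|t|\le\log m$.*

*Proof.* The case $r=1$ is clear. Otherwise, differentiate along the rotations in the coordinate planes. The function $\langle M,Q\rangle$ is an eigenfunction of the resulting Laplacian, with eigenvalue $-(r-1)$. Its squared gradient is $1-\tau$, where $\tau=\operatorname{tr}((Q^*M)^2)$. Integration by parts gives

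$$\varphi'(t)=\frac{rt}{r-1}\,\mathbb E\big[(1-\tau)\exp(t\sqrt r\langle M,Q\rangle)\big].$$

Since $|\tau|\le1$, the first bound follows.

For $r\ge3$, the function $\tau$ is $2$-Lipschitz with mean $1/r$ on each component of $O(r)$. So $\mathbb P(|\tau|>r^{-1/4})\le C\exp(-c\sqrt r)$. Cauchy–Schwarz, the first bound and $\varphi\ge1$ now give $\varphi'/\varphi=t(1+O(r^{-1/4}))$ in the stated range. Integrating proves the claim. ∎

**Lemma 3.7** (Large entries).

*(a) If $\limsup F<1$, then $\max_{e\in\Gamma}|Y^\lambda_e|<\lambda$.*

*(b) Suppose that $R=O(1)$ and $\liminf F>0$, and let $X_e=Y_e^\lambda/s_e$. Then $\max_{e\in\Gamma}|X_e|\le3\sqrt{\log m}$. For fixed $\beta\in(0,1)$ and $t=2\sqrt{\beta\log m}$, each of the sets*

$$\{e\in\Gamma:|X_e|>t\},\qquad\{e\in\Gamma:X_e>t,\ a_e>0\}$$

*has $m^{2-2\beta+o(1)}$ elements.*

*Proof.* Condition on $\mathcal F$.

(a) If $r\ge\sqrt m$, apply Lemmas 3.5 and 3.6, Chernoff's bound, and a union bound over $m^2$ entries. If $r<\sqrt m$, the same lemmas give $\max|a_e|=o(\lambda)$, and Hoeffding's inequality handles $\lambda b_e$.

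(b) The hypotheses imply $\alpha\gtrsim1/\log m$ and $s_e\gtrsim\lambda/\sqrt{\log m}$. Write $X_e=\langle x_e,(\sqrt rQ,S)\rangle$, where $x_e$ is the unit vector

$$x_e=(n_e,c_e)=\Big(\frac{M_e}{\sqrt r\,s_e},\,-\frac{\lambda w_e}{s_e}\Big).$$

By Lemma 3.5, $c_e$ is within $o(1)$ of a vector with entries $O(m^{-1/3})$. Also $\|n_e\|_F\gtrsim1$, because $\kappa^2\rho=O(1)$.

*One entry.* The derivative of $\log\cosh$ is $1$-Lipschitz. With Lemma 3.6, this gives

$$\psi_e(u):=\log\mathbb E\exp(uX_e)=u^2/2+o(\log m)\qquad(|u|\le4\sqrt{\log m}).$$

The upper bounds follow from Chernoff's and Markov's inequalities.

For the lower bound, fix a small $\eta>0$ with $\beta(1+2\eta)<1$, and put

$$Z_e=\exp(tX_e-\psi_e(t))\,\mathbf 1\{|X_e-t|\le\eta t,\ a_e>0\}.$$

Under the measure with density $\exp(tX_e-\psi_e(t))$, the first condition fails with probability at most $2\exp(-\eta^2t^2/2+o(\log m))$. By independence of $Q$ and $S$, the second fails with probability at most $1/\mathbb E\exp(ta_e/s_e)=o(1)$. Hence

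$$\mathbb EZ_e=1-o(1),\qquad 0\le Z_e\le m^{2\beta(1+2\eta)+o(1)}. \tag{7}$$

*Two entries.* Since $\|\mathcal G\|=O(1)$, every unit vector $x$ satisfies

$$\sum_e\langle x_e,x\rangle^2\lesssim\frac{1/r+\lambda^2}{\min_es_e^2}\lesssim\log^2m. \tag{8}$$

Let $L=\log^3m$. Call $f$ *exceptional for $e$* if $|\langle x_e,x_f\rangle|>1/L$, or if some position $g$ has both $|c_e(g)|>1/L$ and $|c_f(g)|>1/L$. At most $L^2$ positions have $|c_e(g)|>1/L$. Applying (8) to $x_e$ and to these coordinate vectors shows that each $e$ has $O(L^4\log^2m)$ exceptional partners.

For the other pairs, use Lemma 3.6 together with

$$\frac{\cosh(x+y)}{\cosh x\cosh y}=1+\tanh x\tanh y\le\exp\big(xy+|xy|(x^2+y^2)\big).$$

This gives

$$\mathbb EZ_eZ_f\le\exp\big(t^2\langle x_e,x_f\rangle+2t^4/L+o(1)\big)=1+o(1).$$

By (7), the exceptional pairs contribute $o(m^4)$ to the second moment of $\sum_eZ_e$. Chebyshev's inequality therefore gives $\sum_eZ_e=(1+o(1))|\Gamma|$. By (7) again, at least $m^{2-2\beta(1+2\eta)-o(1)}$ entries have $X_e\ge(1-\eta)t$ and $a_e>0$. Apply this with a slightly larger $\beta$, and let $\eta\downarrow0$. ∎

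### 3.5 Far above the threshold

When $\alpha\rho$ is large, $\mathcal G$ need not be bounded. A coarser argument covers this case.

**Lemma 3.8.** *If $\alpha\rho\log m\to\infty$, then w.h.p. no $\lambda>0$ satisfies (3).*

*Proof.* W.h.p. some column of $S$ has at least $\rho m/2$ nonzero entries. Then (3) forces $\lambda\le\bar\lambda=\sqrt{2/(\rho m)}$.

Let $\mathcal J=\mathcal P_\Gamma\mathcal G+\mathcal P_{T\cap\Omega}$, so that $\mathcal P_T\mathcal J=\mathcal P_T$. Put $a=\mathcal J(UV^*)$ and $b=\mathcal JS$. The first condition in (3) says that $\mathcal P_{T\cap\Omega}(UV^*-\lambda S)=0$, and the third then gives $\|a-\lambda b\|_\infty\le\bar\lambda$.

Condition on $\mathcal F$ and $S$. Choose $e_0$ maximizing $|b_e|$, and put $\theta_e=b_e/b_{e_0}$, or $\theta_e=0$ if $b=0$. Eliminating $\lambda$ gives

$$|a_e-\theta_ea_{e_0}|\le2\bar\lambda\quad\text{for all }e. \tag{9}$$

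Write $a_e=\langle M_e,Q\rangle$. Since $\mathcal P_T\mathcal J=\mathcal P_T$, we have $\sum_e\langle M_e,X\rangle^2\ge\|X\|_F^2$ for every $r\times r$ matrix $X$. Thus, for any subspace of dimension at most $r^2/2$, some $M_e$ is at distance at least $\alpha/\sqrt2$ from it. Let $k=\lfloor m^{1/4}\rfloor$. Choose $e_1,\dots,e_k$ so that each $M_{e_l}$ is this far from the span of $M_{e_0},\dots,M_{e_{l-1}}$.

Suppose first that $Q$ had i.i.d. $N(0,1/r)$ entries. Given its predecessors, each $a_{e_l}$ would have variance at least $\alpha/(2m)$. The inequalities (9) for $e_1,\dots,e_k$ would hold with probability at most

$$\mathbb P\big(|N(0,1)|\le4/\sqrt{\alpha\rho}\big)^k\le(1-m^{-o(1)})^k\to0 .$$

These inequalities define a convex set in $n\le k+1$ orthonormal coordinates of $\sqrt rQ$. For Haar $Q$, such coordinates are within Wasserstein distance $\sqrt2\,n/(r-1)$ of a standard Gaussian vector [20]. Enlarging a convex set in $\mathbb R^n$ by $\varepsilon$ adds at most $4n^{1/4}\varepsilon$ to its Gaussian measure [21]. Since $r\ge m/\log m$, taking $\varepsilon=m^{-1/4}$ shows that the Haar probability also tends to zero. ∎

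### 3.6 Proofs of the main results

It suffices to prove each claim along a further subsequence of an arbitrary subsequence. If $\alpha\rho\log m\to\infty$, then $F,\Psi\to\infty$, and Lemmas 3.1 and 3.8 give the negative conclusions. We may otherwise assume that $\alpha\rho\log m$ is bounded, and hence that (A) or (B) holds.

**Proof of Theorem 2.3.** If $\limsup\max(R,F)<1$, then Lemmas 3.3, 3.4 and 3.7(a) verify the hypotheses of Lemma 3.2, with $H=H^\lambda$ and $\Lambda=\emptyset$.

For the converse, we may assume either that $\liminf R>1$, or that $R$ is bounded and $\liminf F>1$. In the first case, Lemma 3.4 gives $\|Y^\lambda\|>1$. In the second, Lemmas 3.5 and 3.7(b), with $\beta$ close to $1$, give $\|Y^\lambda\|_\infty>\lambda$. Now apply Lemma 3.1. ∎

**Proof of Theorem 2.4.** When $R=1$ we have $F=\Psi$, because $4+(2-\alpha)(1-\alpha)=6-3\alpha+\alpha^2$.

If $\limsup\Psi<1$, fix a small $\eta>0$ and take

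$$\kappa^2=\min\Big\{\frac{(1-\eta)(1-\alpha)^3}{4\rho},\ \log^2m\Big\}.$$

Then $R\le1-\eta$ and $F\le\Psi/(1-\eta)+o(1)$, so Theorem 2.3 applies.

If $\liminf\Psi>1$, then $\rho\gtrsim1/\log m$, and $\Omega\neq\emptyset$ w.h.p. Choose $\lambda_1$ with $R=1+\eta$. This weight lies in the range of Theorem 2.3. It has $F\ge\Psi/(1+\eta)$, so $\liminf F>1$ for small $\eta$.

For every $\lambda\ge\lambda_1$, Lemma 3.4 gives $\|Y^\lambda\|\ge\lambda_1\|W_1\|-\|W_0\|>1$. By Lemmas 3.5 and 3.7(b), some $e\in\Gamma$ has $a_e>0$ and $a_e>\lambda_1(1+b_e)$. For every $0<\lambda\le\lambda_1$ it follows that $a_e>\lambda(1+b_e)$, that is, $Y_e^\lambda>\lambda$. So no weight satisfies (3), and Lemma 3.1 completes the proof. ∎

**Proof of Theorem 2.5.** Here regime (A) holds, $\limsup R<1$ and $F\to\gamma$. Let $h=\mathcal P_\Gamma H^\lambda$ and $N=m^{2-2/\gamma}$. Lemmas 3.5 and 3.7(b) give $\|h\|_\infty\le3\lambda$ and, for fixed $x$ near $1$,

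$$\#\{e:|h_e|>x\lambda\}=m^{2-2x^2/\gamma+o(1)}. \tag{10}$$

Put $\nu=\|\operatorname{soft}(h)\|_F$. Using (10) at $x=1$ and as $x\downarrow1$ shows that $\nu^2=\lambda^2Nm^{o(1)}$. In particular $\nu\to0$, because $\gamma<2$.

Fix $\eta>0$ small enough that $k=m^{2-2(1-2\eta)^2/\gamma}\le m^{1-c}$ for some $c>0$. A net argument gives $\|U^*y\|^2+\|V^*y\|^2\lesssim(r+k\log m)/m=o(1)$ for all unit vectors $y$ with at most $2k$ nonzero entries. Hence

$$\|\mathcal P_T\Xi\|_F^2\le\|U^*\Xi\|_F^2+\|\Xi V\|_F^2=o(1)\|\Xi\|_F^2\qquad\text{whenever }\|\Xi\|_0\le2k. \tag{11}$$

Consider the map $\Xi\mapsto\operatorname{soft}(h+\mathcal P_\Gamma\mathcal G\Xi)$ on the closed set

$$\{\Xi\in\Gamma:\ \|\Xi\|_0\le k,\ \|\Xi\|_F\le2\nu\}.$$

On this set $\|\mathcal G\Xi\|_F=o(\nu)$, by (11). The number of positions where $|h+\mathcal P_\Gamma\mathcal G\Xi|\ge\lambda$ is therefore at most

$$\#\{e:|h_e|>(1-\eta)\lambda\}+\nu^2/(\eta\lambda)^2\le k .$$

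So the map preserves the set, and by (11) it is a contraction. Its fixed point $\Xi$ satisfies $\|\Xi-\operatorname{soft}(h)\|_F=o(\nu)$. Thus the support of $\Xi$ carries at least half of the squared norm of $\operatorname{soft}(h)$, whose entries are at most $2\lambda$. It follows that

$$Nm^{-o(1)}\le\frac{\nu^2}{8\lambda^2}\le\|\Xi\|_0\le k .$$

Apply Lemma 3.2 with $H=H^\lambda+\mathcal G\Xi$, for which $\mathcal P_\Gamma\operatorname{soft}(H)=\Xi$ and $|\Lambda|\le k$. The associated certificate is $Y=Y^\lambda+\mathcal P_\Gamma\mathcal G\Xi-\Xi$. It has $\mathcal P_TY=UV^*$. Since $\|Y-Y^\lambda\|_F=O(\nu)\to0$, Lemma 3.4 gives $\|\mathcal P_{T^\perp}Y\|<1$. Finally, Lemma 3.3 and (11) give $\|\mathcal P_{\Omega\cup\Lambda}\mathcal P_T\|^2\le\rho+o(1)<1$.

All hypotheses of Lemma 3.2 hold, so the number of false errors lies between $\|\Xi\|_0$ and $k$. Let $\eta\downarrow0$. ∎

## 4 Comparison with the Published Simulations

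We have run no new experiments. Table 1 of [1] uses $\alpha=0.05$ and $\kappa=1$, which gives $R=0.23$ for $\rho=0.05$ and $R=0.47$ for $\rho=0.1$. The table below adds the value of $F$ to the reported results. It also lists the heuristic count $(1-\rho)m^2\,\mathbb P(|N(0,1)|>\sqrt{4\log m/F})$ suggested by Lemma 3.5.

| $m$ | $\rho$ | $F$ | Excess rank in [1] | Excess nonzeros in [1] | Heuristic count |
|---|---|---|---|---|---|
| 100 | 0.05 | 1.13 | 0 | 6 | 0.5 |
| 200 | 0.05 | 1.30 | 0 | 12 | 2 |
| 400 | 0.05 | 1.47 | 0 | 30 | 8 |
| 800 | 0.05 | 1.64 | 0 | 62 | 33 |
| 100 | 0.10 | 1.38 | 0 | 33 | 2 |
| 200 | 0.10 | 1.59 | 0 | 42 | 9 |
| 400 | 0.10 | 1.80 | 0 | 110 | 38 |
| 800 | 0.10 | 2.01 | 0 | 241 | 151 |

Every experiment has $R<1<F$, consistent with the observed combination of correct rank and excess support. The heuristic count is too low, by a factor that shrinks as $m$ grows. This comparison is only indicative: the theorems are asymptotic, and the reported outputs come from finitely many iterations.

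## 5 Discussion and Future Work

Recovering the two matrices and identifying their structure have different thresholds. Between $r^\star$ and $2r^\star$, the solution of (2) converges to the truth while its support remains too large. The false errors have size $O(\mu)$, so they can be removed by thresholding when a lower bound on the true magnitudes is known. They cannot be removed by decreasing $\mu$.

Our converse concerns minimizers near $(A_0,E_0)$. It leaves open whether a strongly biased minimizer, with $\mu$ comparable to the singular values of $A_0$, can be structurally exact beyond the threshold. We expect the exponent in Theorem 2.5 to remain valid for $\gamma\ge2$, but a proof would need to bound the correction to the certificate in operator norm directly. It would also be interesting to know whether the number of false errors has a Poisson limit in a critical window around $r^\star$.
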